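# A dimension threshold and minimax optimality for continuum contextual bandits with little or no noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual continuum bandits with $d$-dimensional actions and a loss that is $\gamma$-Hölder in a $p$-dimensional context. Akhavan, Lounici, Pontil and Tsybakov showed that, at a constant noise level, convex losses and strongly convex smooth losses have the same minimax regret exponent, and that it does not depend on $d$. We study how far their rates can be improved as the noise vanishes, and we show that both conclusions then fail.

Put $m=p/\gamma$. With exact evaluations on the Euclidean ball, and up to logarithmic factors, the minimax regret over $T$ rounds is $T^{1-1/m}$ for strongly convex and smooth losses. For convex losses it is $T^{1-1/m}$ if $d\le 2m-1$, and $T^{1-1/(m+1/2)}$ if $d\ge 2m+1$. In these cases we obtain the minimax rate at every noise level $\sigma\in[0,1]$. For $\gamma=1$ and no noise, convex losses are polynomially harder than strongly convex and smooth ones exactly when $d\ge 2p$, and only the exponent at $d=2p$ is left open.

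Finally, we observe that the noise-free minimax rate for Lipschitz losses is $T^{1-1/(p+d)}$, rather than $T^{1-1/(p+d+2)}$ as stated in that work.

## 1 Introduction

In a continuum bandit problem, a learner repeatedly picks a point of a convex body $\Theta\subseteq\mathbb R^d$ and observes only the loss at that point. For convex losses, one expects $d$ to enter the regret as a factor and to leave the exponent of the horizon unchanged. Akhavan et al. (2024) confirmed this for the following model, when the noise level is constant.

**Contextual continuum bandits.** A function $f:\mathbb R^d\times[0,1]^p\to\mathbb R$ is fixed and hidden from the learner. For $t=1,\dots,T$:

- An adversary, who sees the past, announces a context $\mathbf c_t\in[0,1]^p$.
- The learner picks $z_t\in\Theta$, possibly at random, and observes $y_t=f(z_t,\mathbf c_t)+\xi_t$.

The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma\in[0,1]$ is known. With $f^*(\mathbf c)=\min_{x\in\Theta}f(x,\mathbf c)$, the **contextual regret** is
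$$R_T=\mathbf E\sum_{t=1}^T\big(f(z_t,\mathbf c_t)-f^*(\mathbf c_t)\big).$$

**Assumption 1.** On $\Theta\times[0,1]^p$, the function $f$ is continuous, has values in $[0,1]$, and satisfies $|f(x,\mathbf c)-f(x,\mathbf c')|\le\|\mathbf c-\mathbf c'\|^\gamma$, where $0<\gamma\le1$.

Other bounds on the range or on the Hölder constant reduce to these by rescaling. We consider three classes of functions satisfying Assumption 1:

- $\mathcal F_{\rm lip}$: every $f(\cdot,\mathbf c)$ is 1-Lipschitz.
- $\mathcal F_{\rm cvx}$: every $f(\cdot,\mathbf c)$ is convex.
- $\mathcal F_{\rm sc}$: every $f(\cdot,\mathbf c)$ is $\alpha$-strongly convex and $\beta$-smooth.

We denote by $R_T^*(\mathcal F)$ the infimum over learners of the supremum of $R_T$ over $f\in\mathcal F$ and over adversaries. Positive constants $c,C$ depend only on $d,p,\gamma,\alpha,\beta$, and $T$ is assumed to exceed such a constant. The symbols $\tilde O$ and $\tilde\Omega$ hide constants and factors $(\log T)^C$. All rates are expressed through
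$$m=\frac p\gamma,\qquad \mathsf r_T(D)=T^{1-\frac1D}+\sigma^{\frac2{m+2}}\,T^{\frac{m+1}{m+2}} .$$

For constant $\sigma$, the second term is the rate that Akhavan et al. (2024) obtained for both $\mathcal F_{\rm cvx}$ and $\mathcal F_{\rm sc}$. Their lower bound relies on the noise, while the exponents in their upper bounds do not improve when $\sigma=0$. The table compares the values of $D$ in the noise-free rate $T^{1-1/D}$.

| Class | Upper bound of Akhavan et al. | Minimax value |
|---|---|---|
| Lipschitz | $d+m+2$ | $d+m$ |
| strongly convex and smooth | $m+2$ | $m$ |
| convex, $d\le 2m-1$ | $m+2$ | $m$ |
| convex, $d\ge 2m+1$ | $m+2$ | $m+\frac12$ |

For example, take convex losses and $p=\gamma=1$. The earlier bound is $T^{2/3}$. The minimax regret is polylogarithmic for $d=1$, a positive power of $T$ for $d=2$, and $T^{1/3}$ for every $d\ge3$.

Our contributions are the following.

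(i) In Section 3, we give a multiscale conversion scheme and apply it to Lipschitz and convex losses. The Lipschitz case uses a known argument and is included to correct the stated minimax rate.

(ii) In Section 4, we show that strongly convex and smooth losses admit the rate $\mathsf r_T(m)$ on every convex body.

(iii) In Section 5, we prove our main result, a lower bound for convex losses that does not rely on noise. It matches the upper bound whenever $|d-2m|\ge1$. We do not determine the exponent when $|d-2m|<1$.

## 2 Related work

Contextual bandits with continuous actions have been studied by Slivkins (2014), Chen and Gallego (2018), Li et al. (2019) and Akhavan et al. (2024). Their methods partition the context space, as in Hazan and Megiddo (2007). Eldowa and Gaillard (2026) consider two-point feedback and regret against a policy class. For static convex bandits, Rajaraman and Han (2026) and Bakhtiari et al. (2026) place the long-horizon regret between $d^{4/3}\sqrt T$ and $d^{3/2}\sqrt T$, up to logarithms. There the dimension does not affect the exponent of $T$.

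Exact evaluations are classical in optimization (Piyavskii, 1972; Nemirovski and Yudin, 1983). For Lipschitz problems with side information and deterministic feedback, rates of the form $T^{1-1/D}$ were obtained by Mao et al. (2018) and Ni et al. (2019). Proposition 2 below is essentially the one-step case of the latter. We know of no earlier minimax result for convex contextual bandits with exact evaluations.

Several of our tools are borrowed:

- Independent perturbations on disjoint caps of the ball appear in entropy lower bounds (Bronshtein, 1976; Gao and Wellner, 2017).
- Cautious search under an asymmetric loss appears in Kleinberg and Leighton (2003). Our stopping rule is of the type of Page (1954).
- The surrogate function in Lemma 8 is a radial reformulation in the sense of Renegar (2016).
- Lemma 9 is a form of the economic cap covering (Bárány and Larman, 1988; Arya et al., 2017).

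## 3 A multiscale conversion scheme

The conversion of Akhavan et al. (2024) starts afresh in each of $K^p$ cells. Even with bounded static regret, its guarantee would be of order $K^p+TK^{-\gamma}$, which gives $D=m+1$ at best. To do better, small cells must inherit what was learned in larger ones.

Put $\Lambda=(\log T)^{d+1}$, $A_j=(4/5)^j$ and $\varepsilon_j=A_j/\Lambda$. Let $\mathcal P_j$ be the coarsest partition of $[0,1]^p$ into equal dyadic cubes $B$ with $\operatorname{diam}(B)^\gamma\le\varepsilon_j$. The partitions are nested, so the *nodes* $(j,B)$, with $B\in\mathcal P_j$, form a forest. A point $x$ is *$A$-optimal on $B$* if $f(x,\mathbf c)\le f^*(\mathbf c)+A$ for all $\mathbf c\in B$. A *refinement procedure* receives a nonempty compact convex subset of $\Theta$, makes finitely many queries, and returns another such set.

> **Algorithm 1.** *Input:* a depth $J\ge1$ and a refinement procedure.
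>
> Each node of level $j<J$ runs its own copy of the procedure. Its input is $\Theta$ if $j=0$, and the output of its parent otherwise.
>
> At round $t$, consider the nodes of levels $0,\dots,J-1$ that contain $\mathbf c_t$. The unfinished one of least level makes its next query. If all are finished, play any point returned by the deepest one.

Let $\bar\sigma=\sigma\sqrt{6\log T}$. Let $\mathcal E$ be the event that, for every node and every $k$, the noise summed over any $k$ consecutive queries of that node is at most $\bar\sigma\sqrt k$ in absolute value.

**Proposition 1.** *Suppose that, on $\mathcal E$, each node $(j,B)$ incurs regret at most $\Phi_j$ and returns only points that are $A_{j+1}$-optimal on $B$. Then Algorithm 1 satisfies*
$$R_T\le C\Lambda^m\sum_{j<J}A_j^{-m}\Phi_j+TA_J+2 .$$

**(a) Lipschitz bandits.** Here a direct optimistic rule is enough.

**Proposition 2.** *If $\Theta=[0,1]^d$ and $\sigma=0$, then $cT^{1-1/(d+m)}\le R_T^*(\mathcal F_{\rm lip})\le CT^{1-1/(d+m)}$.*

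Thus the rate $T^{(p+d+1)/(p+d+2)}$ is not minimax in the noise-free model with $\gamma=1$. The lower bound that Akhavan et al. (2024) quote from Slivkins (2014) uses random payoffs, and does not apply when $y_t$ is determined by $(z_t,\mathbf c_t)$.

**(b) Convex bandits.** Define
$$D_+=\max\Big\{m,\ \min\Big\{m+\frac12,\ \frac{d+1}2\Big\}\Big\}.$$

**Theorem 3.** *For every convex body $\Theta$, we have $R_T^*(\mathcal F_{\rm cvx})=\tilde O(\mathsf r_T(D_+))$.*

The difficulty is that a convex loss can rise steeply just outside the convex hull of the points known to be good. We use two refinement procedures. The first leaves the known region in small steps, at a cost of about $\sqrt{A_j}$ per node. The second maps the whole sublevel set in advance, which is affordable in low dimension. We do not optimize the dependence of the constants or of the logarithmic factors on $d$.

## 4 Strongly convex and smooth functions

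For these losses, doubling a step between two nearly optimal points gives another nearly optimal point. The small steps can therefore be replaced by geometrically growing ones.

**Theorem 4.** *For every convex body $\Theta$, we have $R_T^*(\mathcal F_{\rm sc})=\tilde O(\mathsf r_T(m))$.*

As in Akhavan et al. (2024), the minimizers may lie on the boundary of $\Theta$.

## 5 Lower bound

In this section, $\Theta$ is the unit Euclidean ball $B^d$.

**Theorem 5.** *The following bounds hold for every $\sigma\in[0,1]$, even when the contexts are fixed in advance and known to the learner.*

1. *If $\alpha\le1/3$ and $\beta\ge3\alpha$, then $R_T^*(\mathcal F_{\rm cvx})\ge R_T^*(\mathcal F_{\rm sc})\ge c\,\mathsf r_T(m)$.*
2. *If $d\ge2$, then $R_T^*(\mathcal F_{\rm cvx})\ge cT^{1-1/D}/\log^5T$ with $D=\min\{m+\frac12,\frac d2\}$.*
3. *If $d=2m$, the same bound holds with $D=m+\frac1{4m+8}$.*
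4. *If $d\ge2$, then $R_T^*(\mathcal F_{\rm cvx}\cap\mathcal F_{\rm lip})\ge cT^{1-1/D}/\log^3T$ with $D=(m+\frac12)\big/(1+\frac{2m}{d-1})$.*

Part 1 is a standard testing argument. The other parts use the following construction.

Each context has its best action in its own small cap of the ball. Staying outside the cap costs about $\varepsilon$ per round. With probability $1/2$, the cap contains a steep wall at an unknown depth. A learner that enters in $k$ steps pays about $k\varepsilon$ if there is no wall, and about $1/k$ for its first collision if there is one. Each cap therefore costs $\sqrt\varepsilon$.

The ball has room for about $\varepsilon^{-(d-1)/2}$ such caps, and the Hölder condition allows about $\varepsilon^{-m}$ such contexts. The threshold $d=2m+1$ is where these counts agree. For Part 3, several contexts share each cap, have slightly different walls, and arrive in turn. This prevents one of them from exploring cheaply on behalf of the others.

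Theorems 3, 4 and 5 together give the minimax rates.

**Corollary 6.** *Let $\Theta=B^d$, $\alpha\le1/3$ and $\beta\ge3\alpha$. Uniformly in $\sigma\in[0,1]$ and up to logarithmic factors,*
$$R_T^*(\mathcal F_{\rm sc})\asymp\mathsf r_T(m),\qquad
R_T^*(\mathcal F_{\rm cvx})\asymp\begin{cases}\mathsf r_T(m)&\text{if }d\le2m-1,\\ \mathsf r_T(m+\frac12)&\text{if }d\ge2m+1.\end{cases}$$
*If $\gamma=1$ and $\sigma=0$, the ratio $R_T^*(\mathcal F_{\rm cvx})/R_T^*(\mathcal F_{\rm sc})$ grows polynomially in $T$ if and only if $d\ge2p$.*

For $d\ge2m+1$, reducing the noise improves the rate until $\sigma^2\approx T^{-3/(2m+1)}$, and has no effect below that level.

The losses in Parts 2 and 3 are bounded, but their Lipschitz constants grow with $T$. The convex class of Akhavan et al. (2024) allows this. Part 4 shows that the separation from $\mathcal F_{\rm sc}$ persists for 1-Lipschitz convex losses once $d>4m^2+1$, with an exponent that tends to the one above as $d\to\infty$.

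# Appendix

Appendix A proves the two propositions. Appendices B and C prove the upper and lower bounds, each starting with the lemmas it needs.

## A Proof of Propositions 1 and 2

**Proof of Proposition 1.** A window of consecutive queries of one node is determined by its first round and its length, so there are at most $T^2$ windows. The node that acts in a round is determined before the noise of that round is drawn. The Gaussian martingale tail bound therefore gives $\mathbf P(\mathcal E^c)\le2T^2\cdot T^{-3}$, and $\mathcal E^c$ contributes at most $2$ to the regret.

On $\mathcal E$, level $j$ has at most $C\varepsilon_j^{-m}$ nodes, each contributing at most $\Phi_j$. Every other round contributes at most $A_J$. ∎

**Proof of Proposition 2.** Put $D=d+m\ge2$. The function $f$ is 1-Lipschitz for the metric $\varrho=\|x-x'\|+\|\mathbf c-\mathbf c'\|^\gamma$. For $t\ge2$, let $z_t$ minimize
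$$L_t(x)=\max_{k<t}\big\{y_k-\varrho\big((x,\mathbf c_t),(z_k,\mathbf c_k)\big)\big\}\le f(x,\mathbf c_t).$$
Let $\varrho_t$ be the distance from $(z_t,\mathbf c_t)$ to the nearest earlier pair. Then $f^*(\mathbf c_t)\ge L_t(z_t)\ge y_t-2\varrho_t$. The pairs with $\varrho_t\ge r$ are $r$-separated, so there are at most $Cr^{-D}$ of them. Hence the $i$-th largest $\varrho_t$ is at most $Ci^{-1/D}$, and summation gives the upper bound.

For the lower bound, take $N\ge cr^{-m}$ contexts with $\|\mathbf c^i-\mathbf c^{i'}\|^\gamma\ge r$, and $K\ge cr^{-d}$ actions $x^k$ that are $2r$-separated. Let
$$f(x,\mathbf c)=1-\max_i\big(r-\|x-x^{\omega_i}\|-\|\mathbf c-\mathbf c^i\|^\gamma\big)_+,$$
with independent uniform indices $\omega_i$. Present each context $\lfloor K/2\rfloor$ times. For each $i$, with probability at least $1/2$ no query made under $\mathbf c^i$ enters the open ball of radius $r$ around $x^{\omega_i}$, and then all these rounds cost $r$. For $r=cT^{-1/D}$ the schedule has at least $T$ rounds, and its first $T$ rounds cost at least $Tr/2$ in expectation. ∎

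## B Proof of Theorems 3 and 4

We work on $\mathcal E$ and assume $\Lambda\ge100$ and $A_J\ge1/(2T)$. Fix a node $(j,B)$ and write $A=A_j$, $\varepsilon=\varepsilon_j$. For any $\mathbf b\in B$, the function $g=f(\cdot,\mathbf b)$ has the following property:

> **(P)** The mean of any $k$ consecutive observations of the node is within $\varepsilon+\bar\sigma/\sqrt k$ of the mean of $g$ at the queried points.

Let $n_0=\max\{1,\lceil\bar\sigma^2/\varepsilon^2\rceil\}$. Averaging $n_0$ queries at one point estimates $g$ there within $2\varepsilon$. Also, $n_0A=\tilde O(A+\sigma^2/A)$.

**Lemma 7.** *Let $G$ be convex on a nonempty compact convex subset of $\mathbb R^d$, with values in $[1,U]$. Let $0<\rho<1$ and $n=\lceil5\log(U/\rho)\rceil$ satisfy $(9n)^d\rho\le1/100$. Suppose that a call at $z$ returns a number whose logarithm is within $\rho$ of $\log G(z)$. Then there is a method, making at most $(2n+1)^d$ calls, whose last answer has logarithm within $(9n)^d\rho$ of $\log\inf G$.*

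**Proof.** First take the domain $[0,1]$, and allow calls with error $\rho'\in[\rho,1/100]$. Restrict the search to $[\rho/U,1-\rho/U]$. By convexity this raises the infimum by at most $2\rho$, and $G$ is $(U^2/\rho)$-Lipschitz on the smaller interval.

Call the two trisection points $u,v$, named so that the answer at $u$ is the smaller one. Discard the third of the interval beyond $v$. Since $G(v)\ge e^{-2\rho'}G(u)$, convexity gives $G\ge(1-4\rho')G(u)$ on the discarded part. So the logarithm of the infimum rises by at most $5\rho'$.

After $n$ such steps, $G$ varies by at most $\rho$ on the remaining interval. Call any point of it. The total error is at most $3\rho+(5n+1)\rho'\le9n\rho'$.

In dimension $d$, apply this method to the convex function $x_1\mapsto\inf G(x_1,\cdot)$, evaluated by the method for dimension $d-1$. ∎

**Lemma 8.** *There is a refinement procedure that, given a point $x$ that is $A$-optimal on $B$, returns a point that is $\frac45A$-optimal on $B$. Its regret is $\tilde O(\sqrt A+\sigma^2/A)$ on $\mathcal F_{\rm cvx}$. A variant has regret $\tilde O(A+\sigma^2/A)$ on $\mathcal F_{\rm sc}$.*

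**Proof.** *Step 1: a convex surrogate.* Let $g^*=\min_\Theta g$, and obtain $\hat y$ with $|\hat y-g(x)|\le2\varepsilon$. For $z\in\Theta$ and $s\in[0,1]$, put
$$x_s=x+s(z-x),\qquad \psi(s)=g(x_s)-\hat y-A+3As .$$
A query at $x_s$ has regret at most $\psi(s)+3A$.

The function $\psi$ is convex. It satisfies $\psi(s)\le-A/2+4s$ and $\psi(3/4)\ge A/4-2\varepsilon>0$. Hence it has a unique root $\tau(z)$, which lies in $[A/8,3/4)$. Convexity also gives
$$\psi(s)\ge\frac A2\Big(\frac s{\tau(z)}-1\Big)\quad\text{for }s\ge\tau(z),\tag{1}$$
and, because $0\le g\le1$,
$$\psi(s')\le\psi(s)+7(s'-s)\quad\text{for }s\le s'\le3/4.\tag{2}$$

The number $G(z)=1/\tau(z)$ is the gauge, at the point $(z-x,1)$, of the convex set
$$\{(v,s):x+v\in\Theta,\ g(x+v)+3As\le\hat y+A\},$$
which contains the origin. So $G$ is convex on $\Theta$, with values in $[1,8/A]$.

*Step 2: probes.* A *probe* with list $s_1\le\dots\le s_l$ queries the points $x_{s_i}$ in order. It estimates $\psi(s_i)$ by substituting the observation for $g(x_{s_i})$. It stops with an *alarm* as soon as, for some $k$, the mean of its last $k$ estimates exceeds $\varepsilon+\bar\sigma/\sqrt k$.

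By (P), an alarm at $s_i$ implies $s_i>\tau(z)$. If there is no alarm at $s_i$, then for each $k\le i$ the mean of the last $k$ values of $\psi$ is at most $2\varepsilon+2\bar\sigma/\sqrt k$. Thus the queries of a probe other than its last one have total regret at most
$$5lA+2\bar\sigma\sqrt l\le6lA+\bar\sigma^2/A.\tag{3}$$
A *test* at $s$ is a probe whose list consists of $n_0$ copies of $s$. A test without an alarm shows that $\psi(s)\le4\varepsilon$.

*Step 3: bracketing the root.* We find $s_+>\tau(z)$ such that every query in $[0,s_+]$ is cheap.

For $\mathcal F_{\rm cvx}$, run the probe with $l=\lceil A^{-1/2}\rceil$ and $s_i=3i/(4l)$. Let $s_+$ be its last queried value. Then $s_+>\tau(z)$, either because of an alarm or because $s_+=3/4$. The preceding value raised no alarm, or is $0$, so (2) gives $\psi(s_+)\le2\varepsilon+2\bar\sigma+7\sqrt A$. By convexity, every query in $[0,s_+]$ costs at most $C(\sqrt A+\bar\sigma^2/A)$. By (3), so does the whole probe.

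For $\mathcal F_{\rm sc}$, instead test $A/8,A/4,A/2,\dots$, capped at $3/4$. Stop at the first alarm or at the cap, and call the last value $s_+$. The first value is at most $\tau(z)$. If $s$ raises no alarm, then $g(x_s)\le g^*+3A$, and strong convexity gives $\|x_s-x\|^2\le16A/\alpha$. For the next value $s'\in[s,2s]$, smoothness gives
$$g(x_{s'})\le g(x_s)+\Big(\frac{s'}s-1\Big)\big(g(x_s)-g(x)\big)+\beta\|x_s-x\|^2\le g^*+\Big(6+\frac{16\beta}\alpha\Big)A .$$
Every query in $[0,s_+]$ therefore costs at most $CA$, and we have used $O(\log T)$ tests.

*Step 4: evaluating $G$.* Bisect $[0,s_+]$ by testing midpoints. Move the upper end after an alarm, and the lower end otherwise. After $O(\log T)$ tests the length is at most $\varepsilon$. The lower end $\hat\tau$ then satisfies $\psi(\hat\tau)\le4\varepsilon$ and $\hat\tau\ge\tau(z)-\varepsilon$. By (1) and $\tau(z)\ge A/8$, we get $|\hat\tau/\tau(z)-1|\le8/\Lambda$. Thus $1/\hat\tau$ answers a call to $G$ with $\rho=16/\Lambda$.

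*Step 5: the output.* Apply Lemma 7 with $U=8/A$. Here $n=O(\log T)$, so its condition holds by the choice of $\Lambda$. It makes $\tilde O(1)$ calls, and (3) together with Step 3 gives the stated regret bounds.

Return the point $x'=x_{\hat\tau}$ from the last call. Then $\hat\tau\ge0.99\,\tau(x^*)$, where $x^*$ minimizes $g$. Put $\Delta=g(x)-g^*\le A$. For $z=x^*$ we have $\psi(s)\le2\varepsilon-A+(3A-\Delta)s$, and so $3A\tau(x^*)\ge A+\Delta/3-3\varepsilon$. Since $\psi(\hat\tau)\le4\varepsilon$ in the last call,
$$g(x')-g^*\le\Delta+6\varepsilon+A-3A\hat\tau\le0.68A+9\varepsilon .$$
Passing to any other context of $B$ adds at most $2\varepsilon$, and $0.68A+11\varepsilon\le\frac45A$. ∎

**Lemma 9.** *Let $S\subset\mathbb R^d$ be nonempty, compact and convex, and let $0<\delta\le1/16$. There is a set $V\subset S$ of at most $C\delta^{-(d-1)/2}\log(1/\delta)$ points with the following property. For every $x\in S$, the convex hull of $V\cap(\frac78x+\frac18S)$ contains a point of $(1-\delta)x+\delta S$.*

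**Proof.** Passing to the affine hull and using John's theorem, we may assume $B^d\subseteq S\subseteq dB^d$.

We use the following facts from Nesterov and Nemirovskii (1994, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2). The body $S$ has a self-concordant barrier $\mathcal R$ with positive definite Hessian, and $\langle\nabla\mathcal R(x),y-x\rangle\le Cd$ for all $y\in S$. Write $\|h\|_x^2=\nabla^2\mathcal R(x)[h,h]$ and $E_x(r)=\{y:\|y-x\|_x\le r\}$. Then $E_x(r)\subseteq(1-r)x+rS$ for $r\le1$. For $r<1$ and $y\in E_x(r)$, the norms $\|\cdot\|_x$ and $\|\cdot\|_y$ agree within a factor $(1-r)^{-1}$.

Let $\omega$ be the measure with density $(\det\nabla^2\mathcal R)^{1/2}$. For $s\le1/2$, the shell $\Sigma=(1-s)S\setminus(1-2s)S$ has volume at most $Cs$. On it $\|\nabla\mathcal R\|\le C/s$, because $x+sB^d\subseteq S$ for $x\in\Sigma$. Since $\nabla\mathcal R$ is injective, the Cauchy–Schwarz inequality gives
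$$\omega(\Sigma)^2\le\operatorname{vol}(\Sigma)\operatorname{vol}\big(\nabla\mathcal R(\Sigma)\big)\le Cs^{1-d}.$$
Summing over dyadic $s$ yields $\omega((1-\delta/4)S)\le C\delta^{-(d-1)/2}\log(1/\delta)$.

Let $r=1/200$. Take a maximal set $V\subset(1-\delta/2)S$ whose ellipsoids $E_v(r)$ are disjoint. Each ellipsoid lies in $(1-\delta/4)S$ and has $\omega$-measure at least $c$, which bounds $|V|$. By maximality, every $y\in(1-\delta/2)S$ has some $v\in V$ with $\|v-y\|_y\le3r$.

Given $x\in S$, put $x'=(1-\delta)x$. Each point of $E_{x'}(1/32)$ lies in $(1-\delta/2)S$. It is therefore within $\|\cdot\|_{x'}$-distance $4r<1/32$ of a point of $V\cap E_{x'}(1/16)$. Hence no half-space with $x'$ on its boundary contains all of $V\cap E_{x'}(1/16)$, and $x'$ lies in the convex hull of this set. Finally, $E_{x'}(1/16)\subseteq\frac78x+\frac18S$, because $\frac{15}{16}(1-\delta)\ge\frac78$. ∎

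**Lemma 10.** *On $\mathcal F_{\rm cvx}$, there is a refinement procedure that satisfies the hypothesis of Proposition 1 with*
$$\Phi_j=\tilde O\big((A_j/A_J)^{(d-1)/2}(A_j+\sigma^2/A_j)\big).$$

**Proof.** We maintain two properties of the input $S$ of the node $(j,B)$:

- Every point of $S$ is $A_j$-optimal on $B$.
- For every $\mathbf c\in B$, we have $\min_Sf(\cdot,\mathbf c)\le f^*(\mathbf c)+j\varepsilon_J/J$.

Both hold at level $0$. Take $V$ from Lemma 9 with $\delta=\varepsilon_J/(JA)$. Query each $v\in V$ exactly $n_0$ times, and let $\hat y_v$ be the mean observation. The regret is at most $|V|n_0A$, as claimed. Return
$$S'=\operatorname{conv}\{v\in V:\hat y_v\le\hat y_{\min}+A/4\},\qquad \hat y_{\min}=\min_{v\in V}\hat y_v .$$

Fix $\mathbf c\in B$, and let $x$ minimize $f(\cdot,\mathbf c)$ on $S$. By convexity, each $v\in V\cap(\frac78x+\frac18S)$ satisfies
$$\hat y_v\le f^*(\mathbf c)+A/8+3\varepsilon\le\hat y_{\min}+A/8+5\varepsilon,$$
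so it is retained. Hence $S'$ meets $(1-\delta)x+\delta S$, and the minimum rises by at most $\delta A=\varepsilon_J/J$.

The same display gives $\hat y_{\min}\le f^*(\mathbf c)+A/8+3\varepsilon$. Every retained point therefore has loss at most $f^*(\mathbf c)+3A/8+5\varepsilon\le f^*(\mathbf c)+A_{j+1}$. By convexity, so does every point of $S'$. ∎

**Proof of Theorems 3 and 4.** Let $D=D_+$ for Theorem 3 and $D=m$ for Theorem 4. Let $J$ be the least positive integer with
$$A_J\le\max\{T^{-1/D},(\sigma^2/T)^{1/(m+2)}\}.$$
Use Lemma 8 for $\mathcal F_{\rm sc}$, and for $\mathcal F_{\rm cvx}$ when $d\ge2m$. Use Lemma 10 for $\mathcal F_{\rm cvx}$ when $d<2m$. In each case,
$$A_j^{-m}\Phi_j=\tilde O\big(A_J^{1-D}+\sigma^2A_J^{-m-1}\big)=\tilde O(TA_J)\quad\text{for all }j<J.$$
Since $J=O(\log T)$, Proposition 1 gives $R_T=\tilde O(TA_J)=\tilde O(\mathsf r_T(D))$. ∎

## C Proof of Theorem 5

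Let $u_w$, $w\in\mathcal W$, be $N$ unit vectors at mutual distances at least $4\sqrt\delta$, where $\delta\le1$. For $x\in B^d$, put
$$r_w(x)=\sqrt{2-2\langle u_w,x\rangle},\qquad s_w(x)=1-r_w(x)^2/\delta,\qquad C_w=\{x\in B^d:s_w(x)>0\}.$$
The functions $r_w^2$ and $s_w$ are affine. The number $r_w(x)$ is the distance in $\mathbb R^{d+1}$ between $(x,\sqrt{1-\|x\|^2})$ and $(u_w,0)$. Hence
$$|r_w-r_v|\le\|u_w-u_v\|,\qquad r_w(x)\ge\|x-u_w\|\ge3\sqrt\delta\quad\text{for }x\in C_v,\ v\ne w.\tag{4}$$
In particular, the caps $C_w$ are disjoint, and $(1-\delta/2)u_w$ belongs to none of them.

Let $K$ be a positive integer and let $\varepsilon>0$. Suppose that convex functions $h_w$, nonnegative on $B^d$, satisfy on $B^d$
$$\begin{aligned}&h_w(u_w)=0,&&h_w\big((1-\delta/2)u_w\big)\le5\varepsilon,\\&h_w\ge\varepsilon/2\ \text{ where }s_w\le1/2,\qquad&&h_w\ge(K+5)\varepsilon\ \text{ on }C_v\text{ for }v\ne w.\end{aligned}\tag{5}$$
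Given numbers $a_{v,i}\in[0,1]$, define for each *label* $(w,i)\in\mathcal W\times\{1,\dots,K\}$ the convex function
$$f_{w,i}=h_w+\max_v\,(s_v-a_{v,i})_+ .$$
The last term places a wall in each cap, and $a_{v,i}=1$ means that there is no wall. Call $a$ *$\eta$-admissible* if $|a_{v,i}-a_{v,i'}|\le\eta$ for all $v,i,i'$.

**Lemma 11.** *Let $\ell=\lceil\log_2T\rceil+1$. Assume that $10\ell\varepsilon\le\eta\le1/16$ and $NK\lceil1/\eta\rceil\le T$. For each $w$ in turn, present the cycle of labels $(w,1),\dots,(w,K)$ a total of $\lceil1/\eta\rceil$ times, with losses $\lambda f_{w,i}$, where $\lambda>0$. Then, for every learner and every noise level, some $\eta$-admissible $a$ gives expected regret at least*
$$\frac{\lambda N}{256}\min\Big\{\frac{K\varepsilon}\eta,\ \frac\eta{\ell^3}\Big\}.$$

**Proof.** By rescaling the noise, we may take $\lambda=1$. Draw the walls independently for each $v$. With probability $1/2$, set $a_{v,i}=1$ for all $i$. Otherwise, draw independently and uniformly
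$$b\in[\tfrac14,\tfrac12],\qquad k\in\{1,\dots,\ell\},\qquad q\in\{2^{-1},\dots,2^{-\ell}\}.$$
Mark each index $i$ independently with probability $q$. Set $a_{v,i}=b-k\eta/\ell$ if $i$ is marked, and $a_{v,i}=b$ otherwise. The minimum of $f_{w,i}$ is always at most $5\varepsilon$, and it is $0$ when $C_w$ has no wall.

Let $X_w$ be the regret in those rounds whose label begins with $w$ or whose query lies in $C_w$. The total regret is at least $\frac12\sum_wX_w$.

Fix $w$. Condition on the noise, on the learner's randomness, and on the walls in the other caps. The *reference run* is the resulting deterministic run with no wall in $C_w$. In this run, let $t(b)$ be the first round with $s_w(z_t)>b$.

If $t(1/2)$ exists, list the queries that fall in $C_w$ up to and including that round. Split the list into consecutive groups, starting a new group whenever the next query has an index $i$ already present in the current one. Let $H$ be the number of groups.

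*Case 1: $t(1/2)$ does not exist.* Every round whose label begins with $w$ costs at least $\varepsilon/2$. So $X_w\ge K\varepsilon/(2\eta)$ in the reference run.

*Case 2: $H\ge1/(8\eta)$.* Each group except the last contains a round $t$ with the same index $i$ as the first round $t'$ of the next group. If the label of $t$ or $t'$ does not begin with $w$, that round costs at least $K\varepsilon$ by (5). Otherwise $t'-t\ge K$, and every round of $[t,t')$ has a label beginning with $w$ and costs at least $\varepsilon/2$. A round belongs to at most two of the intervals $[t,t']$. So, in the reference run,
$$X_w\ge(H-1)K\varepsilon/4\ge K\varepsilon/(64\eta).$$

*Case 3: $H<1/(8\eta)$.* Suppose that $C_w$ has a wall. If $t(b-\eta)$ and $t(b)$ lie in different groups, then the running maximum of $s_w(z_t)$ at the end of some group lies in $(b-\eta,b]$. The set of such $b$ has length at most $H\eta<1/8$. So, with probability at least $1/2$, the two rounds lie in the same group.

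Fix such a $b$, and define from the reference run
$$I_k=\{t\le t(b):s_w(z_t)>b-k\eta/\ell\},\qquad 0\le k\le\ell .$$
These sets increase with $k$, and the rounds of $I_\ell$ have distinct indices $i$. Since $|I_0|=1$ and $|I_\ell|\le T<2^\ell$, some $k\ge1$ satisfies $|I_k|\le2|I_{k-1}|$. Some allowed $q$ satisfies $1/4<q|I_k|\le1/2$. This pair $(k,q)$ is drawn with probability $\ell^{-2}$.

Given this pair, the probability that exactly one round of $I_k$ has a marked index, and that this round is in $I_{k-1}$, equals
$$|I_{k-1}|\,q\,(1-q)^{|I_k|-1}\ge1/16 .$$
On this event, no earlier query of the reference run touches the wall in $C_w$. The actual run therefore makes the same query in that round, and it costs at least $\eta/\ell-5\varepsilon\ge\eta/(2\ell)$.

The wall is absent with probability $1/2$ and present with probability $1/2$. In all three cases, the conditional expectation of $X_w$ is thus at least $\frac1{128}\min\{K\varepsilon/\eta,\eta/\ell^3\}$. Sum over $w$. ∎

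To use Lemma 11, we assign a context $\mathbf c_{w,i}$ to each label so that, on $B^d$,
$$\lambda f_{w,i}\le1,\qquad\lambda|f_{w,i}-f_{w',i'}|\le\|\mathbf c_{w,i}-\mathbf c_{w',i'}\|^\gamma .\tag{6}$$
Then the McShane extension
$$f(x,\mathbf c)=\max_{w,i}\big(\lambda f_{w,i}(x)-\|\mathbf c-\mathbf c_{w,i}\|^\gamma\big)_+$$
belongs to $\mathcal F_{\rm cvx}$ and equals $\lambda f_{w,i}$ on $B^d\times\{\mathbf c_{w,i}\}$. It also belongs to $\mathcal F_{\rm lip}$ if each $\lambda f_{w,i}$ is 1-Lipschitz.

The natural choice $h_w=r_w^2$ changes linearly with $u_w$, which is too fast for (6). The next two lemmas build a comparable family that changes almost quadratically.

**Lemma 12.** *Let $k,n$ be positive integers and let $0<b\le k$. There are points $P(w)\in[0,1]^k$, $w\in\{0,1\}^n$, and a constant $c_b>0$ depending only on $b$, such that*
$$c_b\,n^{-1}2^{-j/b}\le\|P(w)-P(w')\|\le2^{-j/b}$$
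*whenever the longest common prefix of $w\ne w'$ has length $j$.*

**Proof.** Put $\pi_i=(2^{1/b}-1)2^{-i/b}e^{-i/n}$ and $P(w)=\sum_{i=1}^nw_i\pi_i\,\mathbf e_{i\bmod k}$, where $\mathbf e_0,\dots,\mathbf e_{k-1}$ is the standard basis. The upper bound follows from $\sum_{i>j}\pi_i\le2^{-j/b}$. Since $k\ge b$, the difference in coordinate $(j+1)\bmod k$ is at least
$$\pi_{j+1}-\sum_{l\ge1}\pi_{j+1+lk}\ge\pi_{j+1}(1-e^{-1/n})\ge\frac{\pi_{j+1}}{2n}.$$
This gives the lower bound. ∎

Let $d\ge2$, $\kappa=\min\{m,(d-1)/2\}$ and $\theta_j=2^{-j/(2\kappa)}$. Apply Lemma 12 with $k=d-1$ and $b=2\kappa$, and let $u_w$ be the unit vector in the direction $(P(w),1)$. The map from $P$ to $u$ is 1-Lipschitz, and its inverse is Lipschitz on the image of the cube. So $\|u_w-u_{w'}\|\le\theta_j$ when $w,w'$ share their first $j$ bits. The $2^n$ vectors are $4\sqrt\delta$-separated with $\delta=c\,\theta_n^2/n^2\le\theta_n^2$.

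**Lemma 13.** *There are convex functions $g_w$ such that, on $B^d$, we have $r_w^2\le g_w\le4r_w^2$, and $|g_w-g_{w'}|\le10n\theta_j^2$ whenever $w,w'$ share their first $j$ bits.*

**Proof.** Let $w[i]$ be $w$ with all bits after the $i$-th set to zero. Define the affine functions
$$\phi_i=(2-i/n)\,r_{w[i]}^2-4\theta_i^2\quad(0\le i<n),\qquad\phi_n=r_w^2,$$
and put $g_w=\max_i\phi_i$. By (4), $\phi_i\le2(r_w+\theta_i)^2-4\theta_i^2\le4r_w^2$ for $i<n$. This proves the first claim.

Now let $i>j$ and $r=r_{w[j]}$. Using $(r+\theta_j)^2\le(1+\frac1{2n})r^2+(1+2n)\theta_j^2$, we obtain
$$\phi_i\le(2-i/n)(r+\theta_j)^2\le(2-j/n)r^2+6n\theta_j^2\le\phi_j+10n\theta_j^2 .$$
Thus $g_w$ exceeds $\max_{i\le j}\phi_i$ by at most $10n\theta_j^2$. This maximum depends only on the first $j$ bits of $w$, which proves the second claim. ∎

**Proof of Theorem 5.**

*Part 1.* Let $0<a\le\alpha$ and $h=\sqrt{a/\alpha}$. Take $N\ge ca^{-m}$ contexts with $\|\mathbf c^i-\mathbf c^{i'}\|^\gamma\ge2a$. For independent uniform signs $\omega_i$, put
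$$f(x,\mathbf c)=\alpha\|x\|^2+a+\sin(x_1/h)\sum_i\omega_i\big(a-\|\mathbf c-\mathbf c^i\|^\gamma\big)_+ .$$
This function satisfies Assumption 1, and its Hessian in $x$ has eigenvalues in $[\alpha,3\alpha]$. Under $\mathbf c^i$, any $x$ with $\omega_ix_1\ge0$ has regret at least $a/5$. Indeed, $u^2+\sin u\ge0$ for $u\ge0$, while $\frac14-\sin\frac12<-\frac15$.

Present each context $l=1+\lfloor\sigma^2/(4a^2)\rfloor$ times. Before any round with context $\mathbf c^i$, at most $l-1$ observations depend on $\omega_i$. The Kullback–Leibler divergence between the two values of $\omega_i$ is therefore at most $1/2$. By Pinsker's inequality, each round has expected regret at least $a/20$.

For $a=c\max\{T^{-1/m},(\sigma^2/T)^{1/(m+2)}\}$ with $c$ small, we have $Nl\ge T$. The first $T$ rounds then cost at least $Ta/20$.

*Parts 2 and 3.* Take the vectors $u_w$ and the functions $g_w$ constructed above. For Part 2, let $K=1$. For Part 3, let $K$ be the largest power of two not exceeding $\theta_n^{-1/(m+2)}$. Put
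$$h_w(x)=g_w(x)+K\sqrt\delta\,\|x-u_w\|,\qquad\varepsilon=\delta,\qquad\eta=\theta_n\sqrt K .$$
Since $K\sqrt\delta\le1$, Lemma 13 and (4) give (5), as well as $f_{w,i}\le19$.

Let $n$ be the largest integer with $2^nK\lceil1/\eta\rceil\le T$. Then $n\asymp\log T$ and
$$T\asymp\theta_n^{-2\kappa-1}\sqrt K\asymp\theta_n^{-2D},$$
with $D$ as in the statement. The conditions of Lemma 11 hold for large $T$.

It remains to verify (6). Let $j_0\le n$ be the least $j$ with $\theta_j^2\le\eta$. Encode the label $(w,i)$ by the first $j_0$ bits of $w$, then $\log_2K$ bits for $i$, then the remaining bits of $w$. Apply Lemma 12 to these codes with $k=b=p$ to obtain the contexts. If two codes have a longest common prefix of length $l$, then
$$\|\mathbf c_{w,i}-\mathbf c_{w',i'}\|^\gamma\ge c\,n^{-1}2^{-l/m}.$$
If $j$ is the length of the longest common prefix of $w$ and $w'$, then for $\eta$-admissible $a$,
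$$|f_{w,i}-f_{w',i'}|\le10n\theta_j^2+K\theta_n\theta_j+\eta\,\mathbf 1(i\ne i').\tag{7}$$
We claim that the right side is at most $Cn2^{-l/m}$.

In Part 2, we have $l=j$ and $i=i'$. The claim follows from $\theta_n\theta_j\le\theta_j^2\le2^{-j/m}$.

In Part 3, we have $2^j=\theta_j^{1-2m}$ and $2^l\le2^jK$. The choice of $K$ gives $K^{m+1}\theta_n\le1$ and $K\sqrt\eta=(K^5\theta_n^2)^{1/4}\le1$. We treat the three terms of (7) in order.

- If $j<j_0$, then $l=j$ and $\theta_j^{2m}2^l=\theta_j\le1$. If $j\ge j_0$, then $\theta_j^{2m}2^l\le K\theta_j\le K\sqrt\eta\le1$.
- Since $m\ge1$, we have $(K\theta_n\theta_j)^m2^l\le K^{m+1}\theta_n^m\theta_j^{1-m}\le K^{m+1}\theta_n\le1$.
- If $i\ne i'$, then $2^l\le2^{j_0}K\le2\eta^{1/2-m}K$, and so $\eta^m2^l\le2K\sqrt\eta\le2$.

This proves the claim, so (6) holds with $\lambda=c/n^2$. Finally, $K\varepsilon/\eta\asymp\eta/n^2$ and $2^n\eta\asymp T\theta_n^2$. Lemma 11 gives regret at least
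$$\frac{c\,T\theta_n^2}{\log^5T}\asymp\frac{T^{1-1/D}}{\log^5T}.$$

*Part 4.* Take $N$ unit vectors that are $4\sqrt\delta$-separated, with $\delta=cN^{-2/(d-1)}$. Take $N$ contexts with $\|\mathbf c_w-\mathbf c_{w'}\|^\gamma\ge\varepsilon$, where $\varepsilon=cN^{-1/m}$. Put
$$K=1,\qquad h_w=\varepsilon r_w^2/\delta,\qquad\eta=\sqrt\varepsilon,\qquad\lambda=\delta/8 .$$
Conditions (5) follow from (4). The functions $\lambda f_{w,1}$ are 1-Lipschitz, take values in $[0,1]$ on $B^d$, and differ there by at most $\varepsilon/2$. So (6) holds.

Let $N$ be the largest integer with $N\lceil1/\eta\rceil\le T$, so that $T\asymp N^{1+1/(2m)}$. Lemma 11 gives regret at least
$$\frac{c\,\delta N\eta}{\log^3T}\asymp\frac{T\varepsilon\delta}{\log^3T}\asymp\frac{T^{1-1/D}}{\log^3T},$$
with $D=(m+\frac12)/(1+\frac{2m}{d-1})$. ∎
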